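\documentclass[9pt,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathbb{B}}

\begin{document}

\title{A Short Convergence Proof for Successive Convex Approximation
Algorithms with Nonconvex Regularizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Yang, Pesavento,
Chatzinotas and Ottersten. The theorem states that every limit point of
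their successive convex approximation algorithm, which minimizes a smooth
function plus a difference of convex functions, is stationary. Our proof
takes limits in two elementary inequalities along one subsequence. It offers
i) full generality, since the hypotheses and the conclusion are the original
ones; ii) a common treatment of the exact and the successive line search,
since both are compared with one fixed trial stepsize; and iii) few
prerequisites, since closed mappings, the maximum theorem and the mean value
theorem are not used. Three examples show that continuity properties on which
the original proof relies, and which the new proof avoids, can fail under the
hypotheses of the theorem.
\end{abstract}

\begin{IEEEkeywords}
Convergence Analysis, Difference of Convex Functions, Line Search,
Successive Convex Approximation
\end{IEEEkeywords}

\section{Introduction}

This paper is concerned with problems of the form
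\begin{equation}
\underset{\bx\in\X}{\textrm{minimize}}\quad
h(\bx)\triangleq f(\bx)+g^{+}(\bx)-g^{-}(\bx),\label{eq:problem}
\end{equation}
where $f$ is smooth and $g^{+}$, $g^{-}$ are convex. In sparse signal
estimation, $f$ measures the misfit to the data and $g^{+}-g^{-}$ is a
nonconvex penalty such as the capped $\ell_{1}$-norm. The successive convex
approximation (SCA) algorithm of Yang, Pesavento, Chatzinotas and Ottersten
\cite{YPCO} linearizes $g^{-}$, replaces $f$ by a convex approximation, and
moves towards a minimizer of the resulting function with a stepsize found by
a line search. Their main result \cite[Theorem 3]{YPCO} is that all limit
points are stationary. It requires neither a Lipschitz gradient nor a
strictly convex approximation.

The only earlier proof of the full statement that we know is the one in
\cite{YPCO}, which follows \cite{YP}. Two propositions on descent directions
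and stepsizes are first derived from an epigraph reformulation. Berge's
maximum theorem \cite{Berge} is then applied twice, to the approximate problem
and to the line search, so that the limit of an iteration is again an
iteration. This route needs continuity properties that the hypotheses do not
supply (see Sec.~\ref{sec:examples}), so further arguments would be required
to complete it.

Direct proofs are known for related algorithms. The classical analysis of the
Armijo rule \cite[Sec. 2.2]{Bertsekas} examines the last rejected stepsize by
the mean value theorem. A concise recent version, for a linear approximation
of $f$ and $g^{-}=0$, is due to Yagishita \cite[Theorem 3.1]{Yagishita}. It
also allows a nonmonotone search, and it distinguishes whether or not the
stepsizes stay away from zero. Malitsky and Ochs \cite{MO} admit general convex
models, but assume a compact constraint set and a uniform bound on the model
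error. The block algorithm of \cite{YPLO} assumes strictly convex
approximations and $g^{-}=0$, while the Frank--Wolfe method of \cite{DFO}
admits a nonsmooth $g^{-}$ but assumes a Lipschitz gradient. None of these
results contains the theorem of \cite{YPCO}.

In this paper, we prove that theorem by evaluating the iteration-dependent
functions at \emph{fixed} arguments before taking limits, so that pointwise
convergence is enough. The proof has the following features:
\begin{itemize}
\item \emph{one trial stepsize} serves both line searches, so that rejected
or vanishing stepsizes need not be analyzed;
\item \emph{one convexity inequality} takes the place of the maximum theorem
and of joint continuity of the approximate function;
\item \emph{no imported convergence result} is used, the only cited tools
being two textbook facts about subgradients.
\end{itemize}
The devices we use have classical antecedents, which are identified in
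Sec.~\ref{sec:analysis}. Our contribution is to reduce the whole theorem to
them.

Sec.~\ref{sec:problem} fixes the setting, and Sec.~\ref{sec:analysis} presents
the algorithm and its analysis. Sec.~\ref{sec:examples} contains the examples,
on which the proof does not depend, and Sec.~\ref{sec:conclusion} concludes.
The complete proof is in Appendices \ref{app:prop} and \ref{app:thm}.

\emph{Notation:} Bold letters are vectors in $\mathbb{R}^{n}$, and $x_{k}$ is
the $k$-th entry of $\bx$. The iteration index is $t$. The set of subgradients
of a convex function $g$ at $\bx$ is $\partial g(\bx)$. References to
\cite{YPCO} are to its arXiv version.

\section{Problem Formulation}\label{sec:problem}

We study (\ref{eq:problem}) in the setting of \cite{YPCO}:
\begin{itemize}
\item $\X\subseteq\mathbb{R}^{n}$ is closed and convex,
\item $f$ is continuously differentiable, and
\item $g^{+}$ and $g^{-}$ are convex and real-valued on $\mathbb{R}^{n}$ (an
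open convex set containing $\X$ would do).
\end{itemize}
A point $\by\in\X$ is \emph{stationary} if, for some
$\bxi^{+}\in\partial g^{+}(\by)$ and $\bxi^{-}\in\partial g^{-}(\by)$,
\begin{equation}
(\bx-\by)^{T}(\nabla f(\by)+\bxi^{+}-\bxi^{-})\geq0,
\quad\forall\bx\in\X.\label{eq:stationary}
\end{equation}
We use two standard facts.

\noindent (F1) A real-valued convex function on an open convex set is
continuous and has a subgradient at every point. Its subgradients are bounded
over each compact subset \cite[Theorems 10.1, 23.4, 24.7]{Rockafellar}.

\noindent (F2) If $u$ is differentiable and $\by$ minimizes $u+g^{+}$ over
$\X$, then some $\bxi^{+}\in\partial g^{+}(\by)$ satisfies
$(\bx-\by)^{T}(\nabla u(\by)+\bxi^{+})\geq0$ for all $\bx\in\X$.\footnote{For
linear $u$ this is the optimality condition of convex programming
\cite[Theorem 27.4]{Rockafellar}. In general, compare $\by$ with
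$\by+\lambda(\bx-\by)$, use the convexity of $g^{+}$, divide by $\lambda$ and
let $\lambda\downarrow0$. This shows that $\by$ also minimizes
$\bx^{T}\nabla u(\by)+g^{+}(\bx)$ over $\X$.}

\section{The Successive Convex Approximation Algorithm and the Proposed
Analysis}\label{sec:analysis}

We first recall the algorithm of \cite{YPCO}. It uses an approximation
$\tilde{f}(\cdot;\bz)$ of $f$ around $\bz$ such that, for all $\bx,\bz\in\X$,

\noindent (A1) $\tilde{f}(\cdot;\bz)$ is convex on $\X$;

\noindent (A2) $\tilde{f}(\cdot;\bz)$ is continuously differentiable and
$\tilde{f}(\bx;\cdot)$ is continuous on $\X$;

\noindent (A3) $\nabla_{\bx}\tilde{f}(\bz;\bz)=\nabla f(\bz)$.

At the iterate $\bx^{t}\in\X$, any subgradient
$\bxi^{t}\in\partial g^{-}(\bx^{t})$ is chosen, and the approximate function is
\begin{equation}
\tilde{h}_{t}(\bx)\triangleq\tilde{f}(\bx;\bx^{t})
-(\bx-\bx^{t})^{T}\bxi^{t}+g^{+}(\bx).\label{eq:model}
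\end{equation}
Let $\B\bx^{t}$ be any minimizer of $\tilde{h}_{t}$ over $\X$, and put
$\bd^{t}\triangleq\B\bx^{t}-\bx^{t}$. The line search operates on the function
\begin{align}
\varphi_{t}(\gamma)\triangleq{} & f(\bx^{t}+\gamma\bd^{t})-f(\bx^{t})\nonumber\\
&+\gamma\bigl(g^{+}(\bx^{t}+\bd^{t})-g^{+}(\bx^{t})
-(\bd^{t})^{T}\bxi^{t}\bigr)\label{eq:phi}
\end{align}
of $\gamma\in[0,1]$. At $\gamma=0$ it has the value $0$ and the slope
\begin{equation}
s_{t}\triangleq(\bd^{t})^{T}(\nabla f(\bx^{t})-\bxi^{t})
+g^{+}(\bx^{t}+\bd^{t})-g^{+}(\bx^{t}).\label{eq:slope}
\end{equation}
The \emph{exact line search} takes as $\gamma^{t}$ any minimizer of
$\varphi_{t}$ over $[0,1]$. The \emph{successive line search} (Armijo rule),
with parameters $\alpha,\beta\in(0,1)$, takes as $\gamma^{t}$ the largest
$\gamma\in\{1,\beta,\beta^{2},\ldots\}$ such that
\begin{equation}
\varphi_{t}(\gamma)\leq\alpha\gamma s_{t}.\label{eq:armijo}
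\end{equation}
If there is none, we set $\gamma^{t}=0$. This cannot happen when $s_{t}<0$,
because then $\varphi_{t}(\gamma)/\gamma\to s_{t}<\alpha s_{t}$ as
$\gamma\downarrow0$. Algorithm~\ref{alg:sca} lists the steps.

\begin{algorithm}[t]
\textbf{Data:} $\bx^{0}\in\X$, $t=0$.

\textbf{S1:} Choose $\bxi^{t}\in\partial g^{-}(\bx^{t})$ and a minimizer
$\B\bx^{t}$ of (\ref{eq:model}) over $\X$.

\textbf{S2:} Obtain $\gamma^{t}$ from the exact or the successive line search.

\textbf{S3:} Put $\bx^{t+1}=\bx^{t}+\gamma^{t}\bd^{t}$, increase $t$ by one,
and return to \textbf{S1}.
\caption{\label{alg:sca}The SCA algorithm of \cite{YPCO} for problem
(\ref{eq:problem})}
\end{algorithm}

The analysis rests on the following two inequalities.

\begin{prop}[Approximate optimality and descent]\label{prop:basic}
Under Assumptions (A1)-(A3), each iteration of Algorithm~\ref{alg:sca}
satisfies $s_{t}\leq0$ and
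\begin{gather}
\tilde{h}_{t}(\bx^{t})\leq\tilde{h}_{t}(\bx)-s_{t},
\quad\forall\bx\in\X,\label{eq:gap}\\
h(\bx^{t+1})-h(\bx^{t})\leq\varphi_{t}(\gamma^{t})\leq0.\label{eq:descent}
\end{gather}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:prop}.
\end{IEEEproof}

In \cite{YPCO} the iteration is stopped once $|s_{t}|$ is within a tolerance.
If $s_{t}=0$, then $\bx^{t}$ is stationary by (\ref{eq:gap}), (F2) and (A3).
The theorem is about infinite runs, so we have left the stopping test out.

\begin{thm}[Stationarity of limit points; Theorem 3 of \cite{YPCO}]
\label{thm:main}
Let $\{\bx^{t}\}$ be produced by Algorithm~\ref{alg:sca}. Suppose that
(A1)-(A3) hold and that
\begin{enumerate}
\item[\emph{(A4)}] each $\tilde{h}_{t}$ attains its minimum over $\X$;
\item[\emph{(A5)}] $\{\B\bx^{t}\}$ is bounded along every subsequence on which
$\{\bx^{t}\}$ converges.
\end{enumerate}
Then all limit points of $\{\bx^{t}\}$ are stationary for (\ref{eq:problem}).
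\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:thm}.
\end{IEEEproof}

The proof has two steps, taken along a subsequence that converges to a limit
point. Step 1 deduces $s_{t}\to0$ from (\ref{eq:descent}). By (\ref{eq:gap}),
$\bx^{t}$ then nearly minimizes $\tilde{h}_{t}$, and Step 2 shows that the
limit point minimizes the limit of these functions. We now comment on both
steps and on their origins.

\textbf{On the line search.} Step 1 performs the test (\ref{eq:armijo}) once,
on the limit of the functions $\varphi_{t}$. If the limiting slope is
negative, some fixed $\beta^{m}$ passes the test strictly, and it therefore
passes at all late iterations of the subsequence. Both line searches then
decrease $h$ by a fixed amount infinitely often, which is impossible. This
replaces the case distinction, the rejected stepsize and the mean value
theorem in \cite{Yagishita}, as well as the second use of the maximum theorem
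in \cite{YPCO}. The principle of proving a locally uniform decrease instead of
closedness is Polak's \cite{Polak}. A fixed comparison stepsize, obtained from
uniform continuity of $\nabla f$, appears in \cite[Theorem 5]{YZS} for the
generalized conditional gradient method.

\textbf{On the limit of the approximate problems.} Assumption (A2) gives
pointwise convergence of $\tilde{h}_{t}$, whereas (\ref{eq:gap}) evaluates
$\tilde{h}_{t}$ at the moving point $\bx^{t}$. Step 2 removes this difficulty
by writing a fixed point as a convex combination of $\bx^{t}$ and the vertices
of a fixed simplex. Its conclusion could also be drawn from the theory of
epi-convergence of convex functions \cite{SW}, \cite[Ch. 7]{RW}, which we do
not need. Bounding a convex function by its values at the vertices of a simplex
is classical \cite[Sec. 10]{Rockafellar}, and extracting a limit of the
subgradients $\bxi^{t}$ is standard in difference-of-convex programming
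\cite{PL}.

\textbf{On the unit stepsize.} It is stated without proof in \cite{YPCO} that
$\gamma^{t}=1$ may be used when $\tilde{f}$ majorizes $f$. This follows from
Step 2 alone, even without (A5). Suppose that $\tilde{f}(\cdot;\bx^{t})\geq f$
on $\X$ with equality at $\bx^{t}$. Then
$h\leq\tilde{h}_{t}-g^{-}(\bx^{t})$ on $\X$ with equality at $\bx^{t}$, so
$\bx^{t+1}=\B\bx^{t}$ satisfies (\ref{eq:gap}) with $s_{t}$ replaced by
$h(\bx^{t+1})-h(\bx^{t})$. Taking $\bx=\bx^{t}$ shows that these differences
are nonpositive, so they tend to zero if $\{\bx^{t}\}$ has a limit point.
Step 2 now applies along any subsequence on which $(\bx^{t},\bxi^{t})$
converges.

\section{Examples on the Continuity of the Iteration}\label{sec:examples}

Each of the following examples satisfies (A1)-(A3) and violates one continuity
property used in \cite[Appendix B]{YPCO}.

\subsection{Capped $\ell_{1}$-Norm: The Mapping $\B$ Is Not Closed}

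Let $\X=\mathbb{R}$, $f(x)=\frac{1}{2}(x-2)^{2}$, $g^{+}(x)=|x|$,
$g^{-}(x)=\max(|x|-1,0)$ and $\tilde{f}(x;z)=(z-2)(x-z)+(x-z)^{2}$. For
$x^{t}\in[0,1)$ we find
\[
\xi^{t}=0,\quad\B x^{t}=\tfrac{1}{2}(1+x^{t}),\quad
\varphi_{t}(\gamma)=(d^{t})^{2}\bigl(\tfrac{1}{2}\gamma^{2}-2\gamma\bigr).
\]
The exact line search gives $\gamma^{t}=1$, and so does the successive one if
$\alpha\leq3/4$. From $x^{0}=0$, both $x^{t}=1-2^{-t}$ and $\B x^{t}$ tend to
$1$. However, with the subgradient $1\in\partial g^{-}(1)$ selected in
\cite[Sec. V]{YPCO}, the approximate problem at $1$ has the unique solution
$3/2$.

The limit $1$ satisfies (\ref{eq:stationary}) with $\xi^{-}=0$ and with no
other element of $\partial g^{-}(1)=[0,1]$. Hence Theorem~\ref{thm:main}
cannot be strengthened to hold for every subgradient of $g^{-}$, or for one
prescribed in advance.

\subsection{Successive Line Search: The Update Is Not Continuous}

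Let $\X=[-1,1]$, $f(x)=\frac{1}{2}x^{2}$, $g^{\pm}=0$, $\tilde{f}(x;z)=zx$ and
$\alpha=\beta=\frac{1}{2}$. At an iterate $z>0$ we have $\B z=-1$, and
(\ref{eq:armijo}) reads $\gamma\leq z/(1+z)$. The stepsize is thus $1/4$ for
$z\in[1/3,1)$ and $1/2$ for $z=1$. As $z\uparrow1$ the next iterate tends to
$1/2$, whereas the iterate following $z=1$ is $0$.

\subsection{Approximate Function: Continuity Need Not Be Joint}

Let $\X=\{\bx\in\mathbb{R}^{2}:x_{2}\geq x_{1}^{2}\}$ and $f=0$. Put
\[
\tilde{f}(\bx;\bz)=\bigl(\max\{0,\,-(2z_{1}x_{1}+x_{2})/z_{1}^{2}\}\bigr)^{2}
\]
if $z_{1}\neq0$, and $\tilde{f}(\bx;\bz)=0$ otherwise. This function is convex
and continuously differentiable in $\bx$, and it vanishes near $\bx=\bz$. For
fixed $\bx\in\X$ it vanishes whenever $|z_{1}|$ is small, so it is continuous
in $\bz$. Nevertheless, $\tilde{f}((a,a^{2});(-a,a^{2}))=1$ for all $a\neq0$,
while $\tilde{f}(\mathbf{0};\mathbf{0})=0$.

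\section{Concluding Remarks}\label{sec:conclusion}

We have proved the convergence theorem of \cite{YPCO} under its original
hypotheses, from two inequalities and pointwise limits. A fixed trial stepsize
handles both line searches, and a fixed simplex handles the approximate
problems. No continuity of the iteration is needed, and the examples show that
it is not available in general.

\appendices

\section{Proof of Proposition \ref{prop:basic}}\label{app:prop}

\begin{IEEEproof}
By (A1) and (A3), $\tilde{f}(\B\bx^{t};\bx^{t})\geq
\tilde{f}(\bx^{t};\bx^{t})+(\bd^{t})^{T}\nabla f(\bx^{t})$. Hence, for every
$\bx\in\X$,
\[
\tilde{h}_{t}(\bx)\geq\tilde{h}_{t}(\B\bx^{t})
\geq\tilde{h}_{t}(\bx^{t})+s_{t}.
\]
This is (\ref{eq:gap}). The choice $\bx=\bx^{t}$ gives $s_{t}\leq0$, so
$\varphi_{t}(\gamma^{t})\leq0$ under either line search. Since $g^{+}$ and
$g^{-}$ are convex,
\begin{align*}
g^{+}(\bx^{t+1})-g^{+}(\bx^{t})
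&\leq\gamma^{t}\bigl(g^{+}(\bx^{t}+\bd^{t})-g^{+}(\bx^{t})\bigr),\\
g^{-}(\bx^{t+1})-g^{-}(\bx^{t})&\geq\gamma^{t}(\bd^{t})^{T}\bxi^{t},
\end{align*}
and (\ref{eq:descent}) follows from (\ref{eq:phi}).
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}

\begin{IEEEproof}
Let $\by$ be a limit point. The sequence $\{h(\bx^{t})\}$ is nonincreasing by
(\ref{eq:descent}) and $h$ is continuous, so the whole sequence tends to
$h(\by)$. By (A5) and (F1), there is a subsequence along which
\[
(\bx^{t},\bd^{t},\bxi^{t})\to(\by,\bd,\bxi).
\]
From now on $t$ runs through this subsequence. Both $\by$ and $\by+\bd$ lie in
the closed set $\X$, and taking limits in the subgradient inequality gives
$\bxi\in\partial g^{-}(\by)$. Define $\tilde{h}$, $\varphi$ and
$s=\varphi'(0)$ by (\ref{eq:model})-(\ref{eq:slope}) with $(\by,\bd,\bxi)$ in
place of $(\bx^{t},\bd^{t},\bxi^{t})$. By (A2) and the continuity of $f$,
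$\nabla f$ and $g^{+}$, we have $\tilde{h}_{t}\to\tilde{h}$ pointwise on $\X$,
$\varphi_{t}\to\varphi$ pointwise on $[0,1]$, and $s_{t}\to s\leq0$.

\emph{Step 1: $s=0$.} Otherwise $\varphi'(0)=s<\alpha s$, so we can fix
$\gamma=\beta^{m}$ with $\varphi(\gamma)<\alpha\gamma s$. Then
$\varphi_{t}(\gamma)<\alpha\gamma s_{t}$ for all large $t$. For such $t$ the
exact line search has $\varphi_{t}(\gamma^{t})\leq\varphi_{t}(\gamma)$, while
the successive one has $\gamma^{t}\geq\gamma$ and
$\varphi_{t}(\gamma^{t})\leq\alpha\gamma^{t}s_{t}$. In both cases
(\ref{eq:descent}) yields
\[
h(\bx^{t+1})-h(\bx^{t})\leq\alpha\gamma s_{t}\to\alpha\gamma s<0,
\]
although the left side tends to $0$.

\emph{Step 2: $\by$ minimizes $\tilde{h}$ over $\X$.} Take a simplex in $\X$
of the same dimension as $\X$, with vertices $\bv_{i}$ and barycenter $\bc$.
Fix $\bx\in\X$ and $\lambda\in(0,1)$, and define $\bw_{\lambda}$ and $\bc^{t}$
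by
\[
\bw_{\lambda}=(1-\lambda)\by+\lambda\bc=(1-\lambda)\bx^{t}+\lambda\bc^{t}.
\]
The points $\bc^{t}$ lie in the affine hull of $\X$ and tend to $\bc$, so they
lie in the simplex for large $t$. Convexity and (\ref{eq:gap}) then give
\begin{align*}
\tilde{h}_{t}(\bw_{\lambda})
&\leq(1-\lambda)\tilde{h}_{t}(\bx^{t})+\lambda\tilde{h}_{t}(\bc^{t})\\
&\leq(1-\lambda)\bigl(\tilde{h}_{t}(\bx)-s_{t}\bigr)
+\lambda\max_{i}\tilde{h}_{t}(\bv_{i}).
\end{align*}
The points $\bw_{\lambda}$, $\bx$, $\bv_{i}$ do not depend on $t$, and
$s_{t}\to0$. Therefore
\[
\tilde{h}(\bw_{\lambda})\leq(1-\lambda)\tilde{h}(\bx)
+\lambda\max_{i}\tilde{h}(\bv_{i}).
\]
Since $\tilde{h}$ is continuous, letting $\lambda\downarrow0$ gives
$\tilde{h}(\by)\leq\tilde{h}(\bx)$.

Finally, by (A3) the function $u=\tilde{h}-g^{+}$ has the gradient
$\nabla f(\by)-\bxi$ at $\by$. Thus (F2) gives (\ref{eq:stationary}) with
$\bxi^{-}=\bxi$.
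\end{IEEEproof}

\end{document}
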